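# When Is Exclusivity a Reduction of Dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exclusivity constraint specifies which of $n$ non-negative risks may be positive together. We ask when such a constraint, with fixed marginals, permits exactly the same laws of the unlabelled claims as a portfolio with no constraint at all. If the admissible claim patterns form a matroid of rank $c$, this happens whenever the marginals satisfy an explicit layering condition, and the unconstrained portfolio consists of $c$ explicit super-risks. The condition always holds for a common severity law and also covers many heterogeneous portfolios. For atomless severities it is necessary, once patterns that the marginals rule out have been discarded. Matroids are the only constraints for which every admissible portfolio with a common severity law reduces in this way, even if only the aggregate loss has to be matched. For layered portfolios under a matroid, all sharp bounds on the aggregate loss therefore become unconstrained problems in dimension $c$. With finite means, a most dangerous structure in convex order then exists, and so does a safest one if $c=2$ or if the super-risks share one law with a non-increasing severity density.

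*Key words and phrases*: joint exclusivity; Fréchet class; aggregation set; matroid; principal partition; edge colouring; convex order; joint mixability.

## 1 Introduction

When the marginals of a portfolio are known and its dependence is not, the possible laws of the total loss form the *aggregation set* of the marginals (Bernard et al., 2014). Its largest element in convex order is the co-monotonic sum and, for two risks, its smallest is the counter-monotonic sum; see Puccetti and Wang (2015). Sharp Value-at-Risk (VaR) bounds are known for two arbitrary risks (Makarov, 1981; Rüschendorf, 1982) and for any number of risks with decreasing densities (Blanchet et al., 2025). These results allow every coupling.

Mohammed (2026) restricts the couplings by specifying which lines can claim together. Let $N=\{1,\dots,n\}$, and let $\mathcal K\subseteq 2^N$ be a *family of admissible patterns*, that is, a family closed under subsets and containing all singletons. A non-negative vector $X=(X_1,\dots,X_n)$ is *$\mathcal K$-exclusive* if its active set $\mathcal A=\{i:X_i>0\}$ lies in $\mathcal K$ almost surely. The cap $|\mathcal A|\le m-1$ defines $m$-exclusivity. Its extreme cases are mutual exclusivity ($m=2$; Dhaene and Denuit, 1999) and joint exclusivity (JE, $m=n$).

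For a cap and a common severity law, Mohammed (2026, Section 4.2) finds the largest aggregate in convex order. It is a co-monotonic sum in which the lines with small claim probabilities are pooled into a 'super-risk'. Since a co-monotonic sum is the top element of an ordinary aggregation set, one may ask: *is the whole exclusive class an unconstrained class of super-risks in disguise, and for which constraints and marginals does this happen?*

We call the restriction to $(0,\infty)$ of the law of a non-negative risk its *claim measure*. The *claim list* of $X$ is the point measure
$$\xi_X=\sum_{i\in\mathcal A}\delta_{X_i}.$$
It records the claim sizes and forgets the lines, so it determines the aggregate $S=\sum_iX_i$, the number of claims and the ranked claims. Let $\mathcal L_{\mathcal K}(\mu)$ be the set of laws of $\xi_X$ over the $\mathcal K$-exclusive vectors with claim measures $\mu=(\mu_1,\dots,\mu_n)$. The portfolio $\mu$ is *admissible* if this set is non-empty. We omit the subscript when there is no constraint.

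**Definition 1.1.** An admissible portfolio $\mu$ is *reducible* under $\mathcal K$ if
$$\mathcal L_{\mathcal K}(\mu)=\mathcal L(\nu_1,\dots,\nu_d)$$
for some $d$ and some non-zero claim measures $\nu_1,\dots,\nu_d$.

Our answer has three parts. First, if $\mathcal K$ is a matroid of rank $c$, every admissible portfolio that is *layered* in the sense of Definition 2.1 reduces to $c$ super-risks (Theorem 3.1). Matroids include caps and hierarchical caps. Layered portfolios include all those with a common severity law and, under a cap $c$, all those in which no line carries more than a fraction $1/c$ of the pooled claim measure on any set. Second, for atomless claim measures and a matroid all of whose bases can occur, reducibility forces layering (Theorem 3.4). The assumption on the bases can always be arranged without changing the exclusive class. Third, if $\mathcal K$ is not a matroid, some portfolio with a common severity law has aggregate laws that do not form the aggregation set of any finite collection of real-valued risks (Theorem 3.7).

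The closest earlier result is the convex-order maximum just mentioned, which identifies one element of the set that we determine. Bernard et al. (2014, Theorem 3.5) and Chen et al. (2022, Theorem 1) show that averaging the marginals enlarges an unconstrained aggregation set. This amounts to permuting the components independently of the losses, and it gives an inclusion. We need an equality and obtain it by relabelling the claims according to their sizes. Lin et al. (2026) describe the attainable laws of a single order statistic in an unconstrained class. Our tools are classical: the principal partition of a matroid (see Fujishige, 1980), the polytope theorems of Edmonds (1970) and the alternating paths of König (1916).

Section 2 introduces layerings and a colouring lemma, and Section 3 contains the three theorems. Section 4 draws consequences for risk aggregation, and Section 5 lists what remains open. The longer proofs are in Appendix A.

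## 2 Preliminaries

### 2.1 Notation and matroids

We write $[k]=\{1,\dots,k\}$, $\mu_J=\sum_{i\in J}\mu_i$ and, for a vector $y$, $y(J)=\sum_{i\in J}y_i$. Inequalities between measures hold on every Borel set. The claim probabilities are $q_i=\mu_i((0,\infty))$. The portfolio has a *common severity law* $F_Y$ if $\mu_i=q_iF_Y$ for all $i$. It is admissible if and only if $q$ lies in
$$\mathcal Q(\mathcal K)=\operatorname{conv}\{\mathbf 1_I:I\in\mathcal K\}$$
(Mohammed, 2026, Theorem 3.22).

A *matroid* is a non-empty family, closed under subsets, in which any members $I,J$ with $|I|<|J|$ admit $i\in J\setminus I$ such that $I\cup\{i\}$ is a member; see Oxley (2011). Its members are called independent sets and its maximal members bases. The rank $\rho(J)$, the largest size of an independent subset of $J$, is submodular. We put $c=\rho(N)$. Edmonds (1970) proved that, for matroids $\mathcal K,\mathcal K'$ on the same finite set,
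$$\mathcal Q(\mathcal K)=\{y\ge0:\ y(J)\le\rho(J)\text{ for all }J\},\qquad \mathcal Q(\mathcal K\cap\mathcal K')=\mathcal Q(\mathcal K)\cap\mathcal Q(\mathcal K').\tag{2.1}$$
Deleting lines from a matroid leaves a matroid. Whenever $\mathcal K$ is a matroid, we therefore delete the lines that never claim and assume that all $q_i>0$.

### 2.2 Layered portfolios

Let $\mathcal K$ be a matroid. For an ordered partition $N_1,\dots,N_k$ of $N$, put $L_0=\emptyset$, $L_j=N_1\cup\dots\cup N_j$ and
$$\rho_j(J)=\rho(L_{j-1}\cup J)-\rho(L_{j-1}),\quad J\subseteq N_j,\qquad r_j=\rho_j(N_j).$$
We consider only partitions with all $r_j\ge1$. Note that $\sum_jr_j=c$. The function $\rho_j$ is the rank function of a matroid $\mathcal K_j$ on $N_j$, a minor of $\mathcal K$. A union of independent sets, one from each $\mathcal K_j$, belongs to $\mathcal K$.

For $T\subseteq[k]$, let $N_T=\bigcup_{j\in T}N_j$. By the last remark, $\rho(N_T)\ge r(T)$, and we call $T$ *tight* if equality holds. Tight sets are the zeros of a non-negative submodular function, so they are closed under unions and intersections. They include $\emptyset$ and every $[j]$. Define a preorder on $[k]$ by
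$$j\succeq l\quad\text{if every tight set containing $l$ contains $j$.}$$
Then $j\succeq l$ implies $j\le l$. The tight sets are exactly the *up-sets*, meaning the sets $T$ for which $j\succeq l\in T$ implies $j\in T$. Indeed, an up-set is a union of sets $\{j:j\succeq l\}$, and each of these is an intersection of tight sets.

**Definition 2.1.** The partition is a *layering* of $\mu$ if the measures $\gamma_j=\mu_{N_j}/r_j$ satisfy
$$\mu_J\le\rho_j(J)\,\gamma_j,\qquad J\subseteq N_j,\ j\in[k],\tag{2.2}$$
$$\gamma_j\ge\gamma_l\qquad\text{whenever } j\succeq l.\tag{2.3}$$
The portfolio is *layered* if it has a layering. The associated *super-risks* are $c$ risks, of which $r_j$ have claim measure $\gamma_j$, $j\in[k]$.

Condition (2.2) says that no group of lines exceeds its share of its layer at any claim size. Condition (2.3) orders the layers that compete for the same capacity.

For admissible $\mu$, each $\gamma_l$ has mass at most one. To see this, take the tight set $T=\{j:j\succeq l\}$. By (2.3), $r(T)\gamma_l\le\mu_{N_T}$, and the latter measure has mass $q(N_T)\le\rho(N_T)=r(T)$.

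The next lemma recalls the principal partition (see Fujishige, 1980) in the form that we need. A short proof is in Appendix A.

**Lemma 2.2.** *Every $y\in(0,\infty)^n$ has an ordered partition, unchanged when $y$ is rescaled, whose densities $t_j=y(N_j)/r_j$ satisfy $t_1>\dots>t_k$ and $y(J)\le t_j\rho_j(J)$ for $J\subseteq N_j$. The vector defined by $b_i=y_i/t_j$, $i\in N_j$, lies in $\mathcal Q(\mathcal K)$ and satisfies $b(N_j)=r_j$. With $t_{k+1}=0$,*
$$y(J)=\sum_{j=1}^k(t_j-t_{j+1})\,b(J\cap L_j),\qquad J\subseteq N.\tag{2.4}$$
*If $t(y)\in\mathbb R^c$ lists each $t_j$ exactly $r_j$ times, then $y(J)$ is at most the sum of the $\rho(J)$ largest entries of $t(y)$.*

**Proposition 2.3.**

*(a) Under any matroid, a portfolio with a common severity law $F_Y$ is layered. Its super-risks have severity law $F_Y$ and claim probabilities $t(q)$.*

*(b) Under the cap $\mathcal K=\{I:|I|\le c\}$, $1\le c<n$, a portfolio is layered if and only if some $H\subseteq N$ with $|H|<c$ satisfies*
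$$\mu_{i'}\le\gamma\le\mu_i\quad\text{for } i'\notin H,\ i\in H,\qquad\text{where }\gamma=\frac{\mu_{N\setminus H}}{c-|H|}.\tag{2.5}$$
*For $H=\emptyset$, this means $\mu_{i'}\le\mu_N/c$ for every line. The super-risks are the lines in $H$ and $c-|H|$ risks with claim measure $\gamma$.*

*Proof.* (a) Apply Lemma 2.2 to $q$. Then $\gamma_j=t_jF_Y$ and (2.2) holds. Condition (2.3) holds because $j\succeq l$ implies $j\le l$.

(b) As $r_k\ge1$, the set $H=L_{k-1}$ has fewer than $c$ elements. Hence $\rho_j(J)=|J|$ for $j<k$, and $\rho_k(J)=\min\{|J|,c-|H|\}$. Since $n>c$, the tight sets are $[k]$ and the subsets of $[k-1]$. Thus (2.2) says that $\mu_i=\gamma_j$ on $N_j$ for $j<k$ and that $\mu_{i'}\le\gamma$ on $N_k$, while (2.3) says that $\gamma_j\ge\gamma$. This gives (2.5). Conversely, under (2.5), the singletons of $H$ followed by $N\setminus H$ form a layering. ∎

### 2.3 An edge-colouring lemma

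Edge colourings in which the vertices on one side receive initial segments of the colours were studied by Asratian and Kamalian (1987). We need a sufficient condition of this kind for a preordered set of colours. The proof adapts the argument of König (1916).

**Lemma 2.4.** *Let $\succeq$ be a preorder on a finite set $C$. In a finite bipartite multigraph with sides $V_1,V_2$, let each edge $e$ have a colour $\kappa(e)\in C$ and a type $\theta(e)\in C$ such that*

*(i) the colours at each vertex of $V_1$ are distinct;*

*(ii) the types at each $v\in V_2$ are distinct and form an up-set $U(v)$;*

*(iii) $\kappa(e)\succeq\theta(e)$ for every $e$.*

*Then there is a proper edge colouring in which the set of colours at each $v\in V_2$ is $U(v)$.*

*Proof.* Call $e$ *settled* if $\kappa(e)=\theta(e)$. Among all pairs $(\kappa,\theta)$ satisfying (i)–(iii) with the given sets $U(v)$, choose one with the most settled edges. It suffices to show that every edge is settled.

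Suppose that an edge $e_0$, joining $v_1\in V_1$ to $v_2\in V_2$, has colour $s$ and type $s'\ne s$. Consider the subgraph of settled edges with colour $s$ or $s'$. Each vertex meets at most one such edge of each colour, and $v_2$ meets none of colour $s'$. The component $P$ of $v_2$ is therefore a path starting at $v_2$, possibly without edges. It enters vertices of $V_1$ along colour $s$ and vertices of $V_2$ along colour $s'$. In particular $v_1\notin P$, because the edge of colour $s$ at $v_1$ is $e_0$.

Interchange $s$ and $s'$ among the colours at every vertex of $P\cap V_1$ and among the types at every vertex of $P\cap V_2$. Property (i) persists. So does (ii), since each $v\in P\cap V_2$ has $s'\in U(v)$ and hence $s\in U(v)$. The edges of $P$ stay settled, and $e_0$ becomes settled.

Any other edge that changes was unsettled, as it would otherwise belong to $P$. Before the interchange, colour $s$ at a vertex of $P\cap V_1$ was on an edge of $P$, and type $s'$ at a vertex of $P\cap V_2$ was on an edge of $P$ or on $e_0$. On the other edges, a colour can thus only move from $s'$ up to $s$, and a type only from $s$ down to $s'$. Hence (iii) persists. The number of settled edges has grown, a contradiction. ∎

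## 3 Main Results

We first show that layering is sufficient for reducibility, then that it is necessary for atomless severities, and finally that the matroid property cannot be dropped.

### 3.1 The reduction theorem

**Theorem 3.1.** *Let $\mathcal K$ be a matroid, and let $\mu$ be admissible with a layering $N_1,\dots,N_k$. Then*
$$\mathcal L_{\mathcal K}(\mu)=\mathcal L(\underbrace{\gamma_1,\dots,\gamma_1}_{r_1},\dots,\underbrace{\gamma_k,\dots,\gamma_k}_{r_k}).$$

*Proof.* Divide the set $C=[c]$ of *slots* into groups $C_1,\dots,C_k$ with $|C_j|=r_j$. A *slot vector* is a non-negative vector $Z=(Z_1,\dots,Z_c)$ in which $Z_s$ has claim measure $\gamma_j$ for $s\in C_j$. We convert slot vectors into exclusive vectors, and back, without changing the claim list.

*Step 1: from slots to lines.* Let $Z$ be a slot vector and fix $j$. For $i\in N_j$, let $f_i=\mathrm d\mu_i/\mathrm d\mu_{N_j}$, and put
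$$y_{si}=f_i(Z_s)\mathbf 1\{Z_s>0\},\qquad (s,i)\in C_j\times N_j.$$
By (2.2), $\sum_{i\in J}f_i\le\rho_j(J)/r_j$ holds $\gamma_j$-almost everywhere. Almost surely, therefore,
$$\sum_{i\in N_j}y_{si}=\mathbf 1\{Z_s>0\},\qquad\sum_{s\in C_j}\sum_{i\in J}y_{si}\le\rho_j(J),\quad J\subseteq N_j.\tag{3.1}$$

Consider two matroids on $C_j\times N_j$. In the first, a set of pairs is independent if its slots are distinct. In the second, it is independent if its lines are distinct and form a member of $\mathcal K_j$. By (3.1) and (2.1), $y$ is a convex combination of indicators of common independent sets. Take the weights of least Euclidean norm, which are Borel functions of $y$, and use them to draw a common independent set $P_j$ conditionally on $Z$. By the first relation in (3.1), slot $s$ occurs in $P_j$ exactly once if $Z_s>0$, and not at all otherwise.

Set $X_i=Z_s$ if $(s,i)\in P_j$ for some $j$, and $X_i=0$ if line $i$ occurs in no pair. Then $\xi_X=\xi_Z$. The active set is a union of independent sets of the $\mathcal K_j$, so it lies in $\mathcal K$. For $i\in N_j$ and Borel $E\subseteq(0,\infty)$,
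$$\mathbb P(X_i\in E)=\sum_{s\in C_j}\mathbb E\bigl[f_i(Z_s)\mathbf 1\{Z_s\in E\}\bigr]=r_j\int_Ef_i\,\mathrm d\gamma_j=\mu_i(E).$$

*Step 2: from lines to slots, for finitely many size classes.* Let $X$ be $\mathcal K$-exclusive with claim measures $\mu$. A random injection $\sigma:\mathcal A\to C$ defines a vector $Z$ with the same claim list, by setting $Z_{\sigma(i)}=X_i$ and leaving the other slots at zero. We must choose $\sigma$ so that
$$\mathbb P(Z_s\in E)=\gamma_j(E),\qquad s\in C_j,\ j\in[k],\tag{3.2}$$
for all Borel $E\subseteq(0,\infty)$. We first do so for the cells of a finite Borel partition $E_1,\dots,E_m$ of $(0,\infty)$.

A *profile* is a vector $\pi\in\{0,\dots,m\}^n$ whose support lies in $\mathcal K$. The profile of $X$ has $\pi_i=a$ if $X_i\in E_a$, and $\pi_i=0$ if $X_i=0$. For a law $p$ on profiles, put
$$g_{ja}(p)=\frac1{r_j}\sum_\pi p(\pi)\,|\{i\in N_j:\pi_i=a\}|,\qquad j\in[k],\ a\in[m].$$
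For the law of the profile of $X$, we have $g_{ja}=\gamma_j(E_a)$. By (2.3), that law belongs to the rational polytope
$$\mathcal P=\{p:\ g_{ja}(p)\ge g_{la}(p)\text{ for all }a\text{ and all }j\succeq l\}.$$
We claim that, for each $p\in\mathcal P$, some random injection gives every slot $s\in C_j$ a claim of class $a$ with probability $g_{ja}(p)$. As $g_{ja}$ is linear, the claim is preserved under mixtures. It is thus enough to prove it for the vertices of $\mathcal P$, which are rational.

Choose a positive integer $R$ such that all $Rp(\pi)$ and $Rg_{ja}(p)$ are integers. Let $V_1$ consist of $R$ equally likely scenarios, $Rp(\pi)$ of which have profile $\pi$. Together they contain $r_jRg_{ja}$ claims of class $a$ from layer $j$. For each $s\in C_j$, give type $s$ to $Rg_{ja}$ of these claims and number them $1,\dots,Rg_{ja}$. Let $V_2$ be the set of pairs (class, number) that occur, and regard each claim as an edge joining its scenario to its pair.

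Order the slots by the preorder of their layers. The types at the vertex $(a,u)$ are distinct and form the set
$$U(a,u)=\bigcup\{C_j:\ Rg_{ja}\ge u\},$$
which is an up-set because $p\in\mathcal P$. This is condition (ii) of Lemma 2.4.

For (i) and (iii), take any set of claims in one scenario, and let $T$ be the up-set generated by their layers. Exactly $r(T)$ slots lie at or above the type of at least one of these claims. The claims come from an independent subset of $N_T$ and $T$ is tight, so there are at most $\rho(N_T)=r(T)$ of them. By Hall's marriage theorem, the claims of each scenario can be given distinct colours satisfying (iii).

Lemma 2.4 now yields a proper colouring in which each colour $s\in C_j$ is carried by exactly $Rg_{ja}$ claims of class $a$, all in different scenarios. Sending each claim to the slot given by its colour proves the claim.

*Step 3: all Borel sets.* There are finitely many injections from subsets of $N$ into $C$. A random injection is specified by their conditional probabilities $\varphi_\sigma(X)$. These are non-negative, sum to one, and vanish unless the domain of $\sigma$ is $\mathcal A$. Such families form a bounded, closed and convex subset of a finite product of $L^2$ spaces, which is weakly compact. For each $E$, condition (3.2) defines a weakly closed subset. Any finitely many of these subsets intersect, by Step 2 applied to the partition generated by the sets concerned. Hence all of them intersect. ∎

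**Example 3.2.** Three JE lines claim with probabilities $0.6$, $0.1$ and $0.1$, and have exponential severities with means $2$, $1$ and $\frac12$. Since
$$0.3\,\mathrm e^{-x/2}\ge0.1\,\mathrm e^{-x}+0.2\,\mathrm e^{-2x},\qquad x>0,$$
condition (2.5) holds with $H=\{1\}$. The super-risks have claim measures $\mu_1$ and $\mu_2+\mu_3$. Thus JE permits exactly the same claim-list laws as the stronger requirement that lines 2 and 3 never claim together.

When lines 2 and 3 do claim together, one of their claims has to occupy the slot of line 1, which distorts its law. The alternating paths of Lemma 2.4 repair this distortion by exchanges in other scenarios.

### 3.2 Necessity of layering

The marginals alone may rule out some patterns, and a converse must take this into account. Call a matroid *effective* for $\mu$ if each of its bases is the active set, with positive probability, of some exclusive vector with claim measures $\mu$.

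**Lemma 3.3.** *Let $\mathcal K$ be a matroid and let $\mu$ be admissible. Some effective matroid $\mathcal K'\subseteq\mathcal K$ has the same exclusive vectors with claim measures $\mu$. If $q(J)<\rho(J)$ for all non-empty $J\subsetneq N$, then $\mathcal K$ itself is effective.*

**Theorem 3.4.** *Let $\mu$ be admissible with atomless claim measures, and let $\mathcal K$ be a matroid that is effective for $\mu$. If $\mathcal L_{\mathcal K}(\mu)=\mathcal L(\nu_1,\dots,\nu_d)$ with all $\nu_s\ne0$, then $d=c$ and $\mu$ has a layering whose super-risks have claim measures $\nu_1,\dots,\nu_c$.*

The proof counts the claims that fall into small sets of sizes. One such set reveals the densities of a principal partition. Two sets together show that the blocks of this partition do not depend on the set.

A cap is effective whenever all $q_i\in(0,1)$, by Lemma 3.3. This gives an explicit criterion at every level of the $m$-exclusivity hierarchy.

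**Corollary 3.5.** *Let $2\le m\le n$ and $c=m-1$. Suppose that the claim measures are atomless, that $0<q_i<1$ for all $i$, and that $\sum_iq_i\le c$. Then $\mu$ is reducible under $m$-exclusivity if and only if (2.5) holds for some $H$ with $|H|<c$.*

**Remark 3.6.**

(1) For three JE lines whose claim measures have densities, the criterion is a dichotomy. Either the densities satisfy the triangle inequalities almost everywhere, or one fixed density is at least the sum of the other two almost everywhere. Claim probabilities $\frac12$ with exponential severities of means $1,1,2$ satisfy neither alternative, so this portfolio is not reducible.

(2) Theorem 3.4 fails with atoms. Let three JE lines pay fixed benefits $1,2,2$ with probabilities $0.1,0.3,0.1$. No $H$ satisfies (2.5). The law of the claim list is determined by the probabilities of the lists $\{1,2\}$ and $\{2,2\}$, each of which is at most $0.1$. Couplings of $\mu_1+\mu_3$ with $\mu_2$ give JE vectors and attain every pair of values in $[0,0.1]^2$. The portfolio is therefore reducible.

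### 3.3 A characterisation of matroids

In the following theorem, claim probabilities may be zero.

**Theorem 3.7.** *For a family $\mathcal K$ of admissible patterns, the following are equivalent:*

*(a) $\mathcal K$ is a matroid;*

*(b) every admissible portfolio with a common severity law is reducible;*

*(c) for every admissible portfolio with a common severity law, the laws of $S$ over the $\mathcal K$-exclusive vectors form the aggregation set of finitely many distributions on $\mathbb R$.*

*If $\mathcal K$ is not a matroid, (c) already fails for a two-point severity law.*

For instance, suppose that the constraint is given by a graph in which adjacent lines never claim together. An induced path on three vertices violates the matroid axiom. Properties (b) and (c) therefore hold exactly when the graph is a disjoint union of cliques.

## 4 Further Discussion

Throughout this section, $\mathcal K$ is a matroid, $\mu$ is admissible and layered, and $G_1,\dots,G_c$ are the distribution functions of the super-risks.

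### 4.1 Extremal aggregate losses

By Theorem 3.1, the laws of $S$ over the exclusive class form the aggregation set of $G_1,\dots,G_c$. Every law-invariant risk measure has the same range on both sides, whether or not it respects convex order.

**Corollary 4.1.** *Assume in addition that the marginals have finite means, and let $U$ be uniform on $(0,1)$. Among the $\mathcal K$-exclusive vectors with claim measures $\mu$:*

*(a) the largest aggregate in convex order exists and has the law of $\sum_{s=1}^cG_s^{-1}(U)$;*

*(b) if $c=2$, the smallest exists and has the law of $G_1^{-1}(U)+G_2^{-1}(1-U)$;*

*(c) if $G_1=\dots=G_c$ and $\mu_N$ has a non-increasing density on $(0,\infty)$, the smallest exists.*

For a cap and a common severity law, part (a) is the theorem of Mohammed (2026, Section 4.2). Here it holds for every matroid and for heterogeneous layered portfolios. Under a cap $c$, for example, it applies to any admissible portfolio made of risk classes with at least $c$ identically distributed policies each, however much the classes differ, because then $\mu_i\le\mu_N/c$.

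The safest structure in that paper is optimal among vectors whose severities are exchangeable and independent of the claim indicators. Parts (b) and (c) concern all exclusive couplings. When $c=2$, the sharp two-risk VaR bounds of Makarov (1981) and Rüschendorf (1982) also carry over, with no shape assumption on the severities.

**Example 4.2.** Take the ten lines of Mohammed (2026, Section 4.2), with claim probability $0.15$ and unit-mean exponential severities, under $3$-exclusivity. There are two super-risks, each with quantile function
$$G^{-1}(u)=\Bigl(\log\frac{0.75}{1-u}\Bigr)_+.$$
By Corollary 4.1, the sharp bounds on the Tail Value-at-Risk are
$$6.01\approx1+\log150\le\mathrm{TVaR}_{0.99}(S)\le2(1+\log75)\approx10.64.$$
For the lower bound, note that the counter-monotonic sum is at most $\log3$ when both terms are positive, so its worst $1\%$ of outcomes are single claims above $\log150$. The upper bound agrees with that paper. The smallest value reported there, for independent severities, is $7.12$.

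### 4.2 Joint mixability and ranked claims

Distributions are *jointly mixable* if they have a coupling with constant sum (Wang and Wang, 2016). By Theorem 3.1, an exclusive vector with constant aggregate exists if and only if $G_1,\dots,G_c$ are jointly mixable. For $n$ identical lines with claim probability $q$ under a cap $c\ge nq$, this means that $c$ copies of
$$\Bigl(1-\frac{nq}{c}\Bigr)\delta_0+\frac{nq}{c}F_Y$$
are jointly mixable. Sufficiency at the boundary $nq=c=n-1$ is in Mohammed (2026, Section 4.4).

Since the whole claim list is preserved, the reduction also applies to covers on the largest claims. In particular, the bounds of Lin et al. (2026) on a single order statistic can be applied to the super-risks, and those that are sharp there are sharp for the exclusive class.

## 5 Conclusions

For layered marginals, a matroid constraint of rank $c$ produces exactly the claim-list laws of $c$ unconstrained super-risks. For atomless severities and an effective matroid, layering is the exact condition for such a reduction. Among all families of claim patterns, matroids are those for which the reduction holds for every admissible portfolio with a common severity law.

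Three questions are not settled here. We have no necessary and sufficient condition when the severities have atoms. Theorem 3.4 concerns claim lists, and matching only the aggregate might require less than layering. Finally, Theorem 3.7 does not identify which individual portfolios are reducible under a family that is not a matroid.

## Appendix A Proofs

### A.1 Proofs for Section 2

*Proof of Lemma 2.2.* Suppose that $L_{j-1}\ne N$ has been chosen so that every line outside it raises its rank, as is true for $L_0=\emptyset$. Among the sets $L\supsetneq L_{j-1}$ maximising
$$\frac{y(L\setminus L_{j-1})}{\rho(L)-\rho(L_{j-1})},$$
let $L_j$ be one of largest size, with ties broken in a fixed order. This choice is unaffected by rescaling $y$. Every line outside $L_j$ raises its rank, since adding it would otherwise increase the ratio.

Maximality gives $y(J)\le t_j\rho_j(J)$ for $J\subseteq N_j$. If $t_{j+1}\ge t_j$, then $L_{j+1}$ would be a larger maximiser at step $j$. Hence the densities decrease strictly.

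By (2.1), the restriction of $b$ to $N_j$ lies in $\mathcal Q(\mathcal K_j)$, so $b\in\mathcal Q(\mathcal K)$. Identity (2.4) is summation by parts. Inserting $b(J\cap L_j)\le\min\{\rho(J),\rho(L_j)\}$ into it gives the last assertion. ∎

### A.2 Proofs for Section 3

*Proof of Lemma 3.3.* Call $J$ *saturated* if $q(J)=\rho(J)$. In that case every exclusive vector has $|\mathcal A\cap J|=\rho(J)$ almost surely. Its active set then lies in the matroid $(\mathcal K|J)\oplus(\mathcal K/J)\subseteq\mathcal K$, the direct sum of the restriction to $J$ and the contraction by $J$. This matroid contains all singletons because all $q_i>0$. If it differs from $\mathcal K$ for some saturated $J$, replace $\mathcal K$ by it and repeat. The process ends, and it makes no replacement if only $\emptyset$ and $N$ can be saturated.

At the end, every base $B$ has $|B\cap J|=\rho(J)$ for every saturated $J$. Thus each inequality in (2.1) that binds at $q$ also binds at $\mathbf 1_B$. It follows that $q+\varepsilon(q-\mathbf 1_B)\in\mathcal Q(\mathcal K)$ for small $\varepsilon>0$, so some pattern law with mean $q$ charges $B$. Attaching independent severities gives the required vector. ∎

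*Proof of Theorem 3.4.* Taking the mean of the claim list gives $\sum_s\nu_s=\mu_N$, so the $\nu_s$ are atomless. Let $\mathcal W$ be the set of bounded Borel functions on $(0,\infty)$ with positive infimum. It is open in the supremum norm. Write $\mu_i(w)=\int w\,\mathrm d\mu_i$ and $\mu(w)=(\mu_i(w))_{i\in N}$.

We use Lyapunov's convexity theorem in the form of Dvoretzky et al. (1951). Given finitely many finite atomless measures and Borel functions $w,w'\ge0$ with $w+w'\le1$, there are disjoint Borel sets $E,E'$ to which each measure assigns its integrals of $w$ and $w'$, respectively. Applying this to all the $\mu_i$ and $\nu_s$, we say that $E$ and $E'$ *represent* $w$ and $w'$.

*Step 1: $d=c$, and $t(\mu(w))$ is a permutation of $(\nu_s(w))_s$ for every $w\in\mathcal W$.*

By effectiveness and averaging, some pattern law $p^*$ with mean $q$ gives every base probability at least some $\eta>0$. Let $E$ represent $\varepsilon w$, where $\varepsilon$ is so small that $y=\varepsilon\mu(w)$ has $y(N)\le\eta$.

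For an exclusive vector, the random set $\{i:X_i\in E\}$ lies in $\mathcal K$ and has inclusion probabilities $y$. Conversely, let $I$ be any random member of $\mathcal K$ with these inclusion probabilities. Since $\mathbb P(I\ne\emptyset)\le\eta$, we can couple $I$ with $\mathcal A\sim p^*$ so that $\mathcal A$ is a base containing $I$ whenever $I\ne\emptyset$. Draw $X_i$ from the normalised restriction of $\mu_i$ to $E$ if $i\in I$, and from its normalised restriction to the complement of $E$ if $i\in\mathcal A\setminus I$. Set $X_i=0$ otherwise. This vector is exclusive, has claim measures $\mu$, and satisfies $\{i:X_i\in E\}=I$.

Now apply Theorem 3.1 and Proposition 2.3(a) to the claim measures $y_i\delta_1$. The possible laws of $\xi_X(E)$ are exactly those of sums of arbitrarily dependent Bernoulli variables with parameters $t(y)$. By hypothesis, the same is true with parameters $(\nu_s(E))_s$. For such a sum $B$ and an integer $h\ge0$, the maximum of $\mathbb E(B-h)_+$ is the sum of all but the $h$ largest parameters, attained by nested events. The two lists of positive parameters therefore agree up to order. Dividing by $\varepsilon$ completes the step.

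*Step 2: identification of the pooled measures.*

Let $\gamma_1,\dots,\gamma_k$ be the distinct measures among the $\nu_s$, with multiplicities $r_1,\dots,r_k$. Call $w\in\mathcal W$ *generic* if the numbers $\gamma_j(w)$ are distinct. Generic functions form a dense open subset of $\mathcal W$. A *top set* of $w$ is a non-empty set of the form $\{j:\gamma_j(w)\ge u\}$.

For generic $w$, Step 1 shows that the principal partition of $\mu(w)$ has, for each $j$, one block $N_j(w)$ with density $\gamma_j(w)$ and rank increment $r_j$. For a top set $T$ and $J=N_T(w)$, we claim that
$$\rho(J)=r(T),\qquad\mu_J=\sum_{j\in T}r_j\gamma_j.\tag{A.1}$$
The first identity holds because $J$ is a union of initial blocks. For $w'$ near $w$, the set $T$ remains a top set, so Lemma 2.2 and Step 1 give
$$\mu_J(w')\le\sum_{j\in T}r_j\gamma_j(w'),$$
with equality at $w'=w$. A linear functional with a local maximum is zero, which proves the second identity.

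*Step 3: a rank inequality.*

Let $T,T'$ be top sets of generic functions $w,w'$, and let $J=N_T(w)$ and $J'=N_{T'}(w')$. We show that
$$\rho(J\cup J')\ge r(T\cup T').\tag{A.2}$$
Let $D=\{s:\nu_s=\gamma_j\text{ for some }j\in T\}$, and define $D'$ from $T'$ in the same way. Let disjoint sets $E,E'$ represent $\varepsilon w,\varepsilon w'$, with $\varepsilon$ so small that all $\nu_s(E),\nu_s(E')\le\frac13$. Choose $\delta\in(0,\frac13]$ such that
$$\min_{s\in D}\nu_s(E)-\delta>\max_{s\notin D}\nu_s(E),\qquad\min_{s\in D'}\nu_s(E')-\delta>\max_{s\notin D'}\nu_s(E'),$$
where an empty maximum is zero.

Construct $Z$ with claim measures $\nu_s$ from three disjoint events of probabilities $\delta,\frac13,\frac13$. On the first event, let $Z_s\in E$ for $s\in D$ and $Z_s\in E'$ for $s\in D'\setminus D$. Place the remaining probabilities of the events $\{Z_s\in E\}$ on nested subsets of the second event, and those of the events $\{Z_s\in E'\}$ on nested subsets of the third. Draw the values from the corresponding conditional laws.

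By the choice of $\delta$, if some component outside $D$ lies in $E$, then all components in $D$ do. Hence $(\xi_Z(E)-|D|)_+$ counts the components outside $D$ that lie in $E$. By (A.1),
$$\mathbb E\bigl(\xi_Z(E)-\rho(J)\bigr)_+=\sum_{s\notin D}\nu_s(E)=\mu_{N\setminus J}(E).$$
Let $X$ be an exclusive vector with claim measures $\mu$ and the same claim-list law as $Z$. At most $\rho(J)$ lines of $J$ are active, so
$$\bigl(\xi_X(E)-\rho(J)\bigr)_+\le|\{i\notin J:X_i\in E\}|.$$
The two sides have the same mean and are therefore equal almost surely. Consequently, when $\xi_X(E)\le|D|$, all claims in $E$ come from $J$. In the same way, when $\xi_X(E')\le|D'|$, all claims in $E'$ come from $J'$.

With probability at least $\delta$, we have $\xi_X(E)=|D|$ and $\xi_X(E')=|D'\setminus D|$. On this event $J\cup J'$ contains at least $|D\cup D'|$ active lines. This proves (A.2).

*Step 4: the blocks do not depend on $w$.*

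Keep $w,T,J$ as above. Let $T'_1\subset\dots\subset T'_k$ be the top sets of $w'$, and let $L'_l$, $t'_l$ and $b'$ be given by Lemma 2.2 for $\mu(w')$. Submodularity, (A.1) and (A.2) give
$$b'(J\cap L'_l)\le\rho(J\cap L'_l)\le r(T)+r(T'_l)-r(T\cup T'_l)=r(T\cap T'_l).$$
Multiply by $t'_l-t'_{l+1}>0$ and sum over $l$. By (2.4), the left side becomes $\mu_J(w')$. The right side becomes $\sum_{j\in T}r_j\gamma_j(w')$. These are equal by (A.1), so equality holds for every $l$. Taking differences,
$$b'\bigl(J\cap N_j(w')\bigr)=r_j\mathbf 1\{j\in T\},\qquad j\in[k].$$
Since $b'$ is strictly positive and $b'(N_j(w'))=r_j$, we obtain $N_T(w)=N_T(w')$. This holds for every top set $T$ of $w$. Hence $N_j(w)=N_j(w')$ for all $j$, and we denote this block by $N_j$.

*Step 5: the layering.*

Number the blocks so that $\gamma_1(w_0)>\dots>\gamma_k(w_0)$ for one generic $w_0$. The ordered partition then has rank increments $r_j$, and $\mu_{N_j}=r_j\gamma_j$ by (A.1).

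For any generic $w$, the vector $b_i=\mu_i(w)/\gamma_j(w)$, $i\in N_j$, lies in $\mathcal Q(\mathcal K)$ and has $b(N_j)=r_j$. For $J\subseteq N_j$, it follows that
$$\frac{\mu_J(w)}{\gamma_j(w)}=b(L_{j-1}\cup J)-\rho(L_{j-1})\le\rho_j(J).$$
By (A.1), every top set of $w$ is tight, so $j\succeq l$ implies $\gamma_j(w)\ge\gamma_l(w)$. The indicator of any Borel set is a uniform limit of generic functions, and passing to the limit gives (2.2) and (2.3). ∎

*Proof of Theorem 3.7.* Theorem 3.1 and Proposition 2.3(a) give (a)⇒(b), and (b)⇒(c) is immediate. Suppose that $\mathcal K$ is not a matroid.

*Step 1: a local obstruction.* Among the pairs $I,J\in\mathcal K$ with $|I|<|J|$ that violate the matroid axiom, choose one minimising $|I\setminus J|$. There is a line $i_0\in I\setminus J$, since $\mathcal K$ is closed under subsets. Put $I_0=I\setminus\{i_0\}$. By minimality, $I_0$ can be augmented twice from $J$. This gives distinct $i_1,i_2\in J\setminus I$ with
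$$I_0\cup\{i_0\},\ I_0\cup\{i_1,i_2\}\in\mathcal K,\qquad I_0\cup\{i_0,i_1\},\ I_0\cup\{i_0,i_2\}\notin\mathcal K.$$

*Step 2: the portfolio.* Let $q_i=1$ on $I_0$, $q_i=\frac12$ on $\{i_0,i_1,i_2\}$, and $q_i=0$ elsewhere. The only admissible pattern law gives probability $\frac12$ each to $I_0\cup\{i_0\}$ and $I_0\cup\{i_1,i_2\}$.

Put $h=|I_0|$ and $M=2h+3$, and let the severity be uniform on $\{M,M+1\}$. The shifted aggregate $S'=S-(h+1)M$ takes values in
$$\Sigma=[0,h+1]\cup[M,M+h+2],$$
the two intervals corresponding to the two patterns. We note two facts.

(i) If all claims equal one severity drawn independently of the pattern, then $S'$ is uniform on $\{0,h+1,M,M+h+2\}$.

(ii) More than one attainable law of $S'$ minimises $\mathbb E[S'\mathbf 1\{S'<M\}]$. Indeed, line $i_0$ always contributes $\frac14$ to this expectation. The value $\frac14$ is attained when the lines of $I_0$ pay $M$ on the first pattern and $M+1$ on the second. Lines $i_1,i_2$ may then always pay equal amounts or always pay different amounts, and these choices give different laws.

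*Step 3: no aggregation set has these properties.* Suppose that the laws of $S'$ are exactly those of $Z_1+\dots+Z_d$ with $Z_s\sim G_s$. The independent coupling shows that every sum of support points, one from each $G_s$, lies in $\Sigma$. The supports are thus compact, and by (i) their minima add up to zero. After shifts adding up to zero, each $G_s$ has minimum $0$ and support in $\Sigma$. Let $\ell_s$ be its maximum.

A sum of support points that are each at most $h+1$ is itself at most $h+1$, because its partial sums lie in $\Sigma$ and $2h+2<M$. Hence some $G_s$, say $G_1$, has a support point that is at least $M$. No other does, since $2M>M+h+2$. In every coupling, therefore, $\{S'\ge M\}=\{Z_1\ge M\}$, and this event has probability $\frac12$.

If $S'\in\{0,M\}$, then $Z_s=0$ for all $s\ge2$. If $S'\in\{h+1,M+h+2\}$, then $Z_s=\ell_s$ for all $s\ge2$, as raising $Z_s$ to $\ell_s$ would otherwise give a sum outside $\Sigma$. By (i), $G_s=\frac12\delta_0+\frac12\delta_{\ell_s}$ for every $s\ge2$. Finally,
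$$\mathbb E[S'\mathbf 1\{S'<M\}]=\mathbb E[Z_1\mathbf 1\{Z_1<M\}]+\sum_{s\ge2}\mathbb E[Z_s\mathbf 1\{Z_1<M\}].$$
This is minimal exactly when $Z_s=\ell_s\mathbf 1\{Z_1\ge M\}$ for all $s\ge2$. The minimising law of $S'$ is thus unique, contradicting (ii). ∎

### A.3 Proofs for Section 4

*Proof of Corollary 4.1.* Parts (a) and (b) follow from Theorem 3.1 and the convex-order extremality of co-monotonic and counter-monotonic sums.

For (c), we use the following result of Wang and Wang (2011); see also Bernard et al. (2014). For identical marginals with a monotone density on a bounded interval, the aggregation set has a smallest element in convex order. It remains to allow for the atom at zero and for unbounded support.

The common distribution function $G$ is concave on $[0,\infty)$. By Khintchine's representation, it is the law of $WU$ for an integrable $W\ge0$ independent of $U$. Clipping $W$ to $[1/v,v]$, $v\in\mathbb N$, gives laws $G^{(v)}$ covered by the cited result, and
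$$\varepsilon_v=\int_0^1\bigl|(G^{(v)})^{-1}(u)-G^{-1}(u)\bigr|\,\mathrm du\to0.$$
Take a copula that minimises the sum for $G^{(v)}$, and let $S_v$ be the sum under this copula with marginals $G$. For any fixed copula, replacing the marginals $G^{(v)}$ by $G$ changes each stop-loss premium by at most $c\varepsilon_v$. Every sum $S$ of $c$ risks with marginals $G$ therefore satisfies
$$\mathbb E(S_v-x)_+\le\mathbb E(S-x)_++2c\varepsilon_v,\qquad x\in\mathbb R.$$
The aggregation set is weakly compact, and stop-loss premiums are weakly lower semicontinuous. Any limit point of the laws of $S_v$ thus minimises all stop-loss premiums. All the sums have the same mean, so this limit is the smallest in convex order. ∎

## References

Asratian, A. S. and Kamalian, R. R. (1987). Interval colorings of edges of a multigraph. *Applied Mathematics* (Yerevan State University), 5:25–34. English translation: arXiv:1401.8079.

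Bernard, C., Jiang, X., and Wang, R. (2014). Risk aggregation with dependence uncertainty. *Insurance: Mathematics and Economics*, 54:93–108.

Blanchet, J., Lam, H., Liu, Y., and Wang, R. (2025). Convolution bounds on quantile aggregation. *Operations Research*. arXiv:2007.09320.

Chen, Y., Liu, P., Liu, Y., and Wang, R. (2022). Ordering and inequalities for mixtures on risk aggregation. *Mathematical Finance*, 32:421–451. arXiv:2007.12338.

Dhaene, J. and Denuit, M. (1999). The safest dependence structure among risks. *Insurance: Mathematics and Economics*, 25:11–21.

Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1:59–74.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5:186–196.

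König, D. (1916). Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Mathematische Annalen*, 77:453–465.

Lin, L., Sun, L., and Wang, R. (2026). Optimal transport and risk measurement for order statistics. arXiv:2611.39372.

Makarov, G. D. (1981). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications*, 26:803–806.

Mohammed, N. (2026). Joint exclusivity. arXiv:2604.17490.

Oxley, J. (2011). *Matroid Theory*. Oxford University Press, 2nd edition.

Puccetti, G. and Wang, R. (2015). Extremal dependence concepts. *Statistical Science*, 30:485–517.

Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability*, 14:623–632.

Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 102:1344–1360.

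Wang, B. and Wang, R. (2016). Joint mixability. *Mathematics of Operations Research*, 41:808–826.
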